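# Limits of Dynamic and Linear Programming for Lexicographic Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Yee, Dahan, Hauser and Orlin find the best-fitting lexicographic rule on $N$ aspects with a dynamic program that has $2^N$ states. We ask how much smaller such a method can be, and prove lower bounds that use no complexity hypothesis. They apply to two classes of methods: pure dynamic programs, which use only "min" and "+" and are correct for all nonnegative weights on pairs of profiles, and exact linear-programming formulations.

In general the base 2 cannot be improved. Some designs with $2N$ profiles require $2^{N-2}$ minimizations, and some orthogonal designs with $O(N^3)$ profiles require $2^{N-O(N/\log N)}$ inequalities.

For regular fractional factorials we give an answer for each individual design. Suppose the design has $n$ profiles, that subsets of its features partition them in $F$ different ways, and that rules process whole features. Every pure dynamic program then needs at least $(F-1)/(26n^3)$ minimizations. When the number of levels is bounded, this is optimal up to a polynomial in $n$. For every regular two-level design, every linear formulation needs $F^{\alpha}/n^{O(\log\log n)}$ inequalities, for an absolute constant $\alpha>0$, while $2nF$ suffice.

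**Keywords:** Lexicography, Dynamic programming, Extended formulations, Fractional factorial designs, Conjoint analysis

## 1. Experimental Designs and the Cost of Inference

Suppose an analyst describes headphones by 32 yes-or-no features and asks respondents to rank 64 profiles. The greedoid-based dynamic program of Yee, Dahan, Hauser and Orlin (2005) finds the rule with the fewest violated pairs by visiting every subset of the aspects. Here there are more than four billion subsets.

Whether this work can be avoided depends on the profiles. If they form a regular fractional factorial, the subsets partition them in at most 2,825 different ways, and fewer than 200,000 minimizations suffice. For another set of 64 profiles, we show that every fixed recursion of sums and minima that handles weighted pairs needs more than a billion.

The example raises three questions. First, can a different recursion, perhaps one that does not build the rule from the front, improve on $2^N$ in general? Second, can a linear program with well-chosen auxiliary variables do so? Finally, an analyst fixes one design and uses it for all respondents. What is the smallest method for *that* design?

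We show that neither class of methods can lower the base 2. For pure dynamic programs on regular designs with boundedly many levels, we answer the third question up to a polynomial factor: the best that can be done is to merge the states that leave the same profiles tied. For linear programs on regular two-level designs, we show that no formulation is smaller than a fixed power of the number of merged states, apart from a factor $n^{O(\log\log n)}$.

We begin with related work and a definition of the analyst's task. We then treat general designs and regular designs, and close with implications and open questions. Proofs are in the appendix. Logarithms are to base 2.

## 2. Brief Review of Lower Bounds

### Lexicographic Inference

Schmitt and Martignon (2006) prove that finding the best cue order is NP-complete and that, unless P = NP, the number of errors cannot be approximated within any constant factor in polynomial time. Kohli and Jedidi (2007) give a greedy heuristic. Kohli, Boughanmi and Kohli (2019) observe that the problem generalizes linear ordering and develop randomized algorithms. The hardness results are conditional, and their reductions choose the profiles. They do not say how hard a given design is.

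### Dynamic Programs

Jerrum and Snir (1982) relate recursions in min and + to monotone arithmetic circuits. Schnorr (1976) proves a lower bound for the clique polynomial, and Gashkov and Sergeev (2012) extend the method to sets with few additive coincidences (see also Jukna 2016). Our Lemma 1 is a version of their argument. Korhonen (2021) proves lower bounds for independent set that hold graph by graph, which is the closest precedent we know for a design-by-design result.

Lexicographic orders have many additive coincidences, so these tools do not apply directly. Our contribution is a linear contrast that cancels the effects of all features but one and reveals the state at which that feature was used.

### Linear Programs

Dynamic programs yield linear formulations (Martin, Rardin and Campbell 1990), and Davis-Stober et al. (2018) build network-flow formulations for several models of preference. Lower bounds rest on Yannakakis (1991). Fiorini et al. (2015) prove an exponential bound for the correlation polytope, and Kaibel and Weltge (2015) give a short proof with base 1.5. We use the same squared inequalities.

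To reach base 2, and to handle the irregular families that arise inside a prescribed design, we prove a bound for arbitrary sets of tuples (Lemma 2). Its proof follows the information-theoretic approach of Braverman and Moitra (2013) and Braun and Pokutta (2016), with the conditioning used by Barak et al. (2013). The main further step is to find a large suitable family inside *every* regular two-level design with many states (Lemma 4).

## 3. The Analyst's Task

A *design* $D$ is a set of $n$ distinct profiles. It is *orthogonal* if any two features show all combinations of their levels equally often.

A *rule* $L$ orders the features and orders the levels of each feature. It compares two profiles on the first feature where they differ. For two-level features, which we also call aspects, this is the lexicographic-by-aspects model of Yee et al. With more levels it is their lexicographic-by-features model.

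Let $v_L(P,P')$ be 1 if $L$ ranks $P$ above $P'$ and 0 otherwise, and let
$$\sigma_L(P,P')=v_L(P,P')-v_L(P',P).$$
Let $c(P,P')$ be the number of times that $P'$ was preferred to $P$. The analyst seeks $\min_L c\cdot v_L$.

A **pure dynamic program** for $D$ is a circuit of two-input min and + gates. Its inputs are the weights $c(P,P')$ and constants. It must output $\min_L c\cdot v_L$ for all nonnegative integer weights.

A **linear formulation** for $D$ is a system of linear equations and inequalities, in any number of variables, whose solution set maps linearly onto
$$\mathrm{LEX}(D)=\mathrm{conv}\{v_L : L \text{ a rule}\}.$$
Its *size* is the number of inequalities.

Both may depend on the design in any way. The recursion of Yee et al. is a pure dynamic program with $O(N2^N)$ min gates. Written as a shortest-path problem, it is also a linear formulation of size $O(N2^N)$.

Correctness for all weights is a real restriction. A circuit that had to handle only a single full ranking could simulate arbitrary Boolean circuits, and we claim no bound for such circuits.

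## 4. General Designs

To obtain a hard design, divide all aspects but one into blocks of size at most $b$. Let each profile depart from a base profile in at most one block, and cross these profiles with the remaining aspect $h$. The paired comparisons then reveal, for any two blocks at once, which of their aspects precede $h$.

**Proposition 1.** *Let $N\ge2$, $b\ge1$ and $k=\lceil (N-1)/b\rceil$. There is a design on $N$ aspects with at most $k2^{b+1}$ profiles (exactly $2N$ if $b=1$) for which:*

*(a) every pure dynamic program has at least $2^{N-2}$ min gates;*

*(b) every linear formulation has size at least $2^{N-1-k}/k^2-1$.*

*Both bounds also hold for an orthogonal design with at most $2N$ times as many profiles.*

Thus the number of minimizations in the greedoid-based program is optimal, among pure dynamic programs, to within a factor $O(N)$. Taking $b$ to be a large constant, or $b=\lceil\log N\rceil$, gives the following.

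**Corollary 1.** *For each fixed $\varepsilon\in(0,1)$ and all large $N$, some designs with $O(N)$ profiles have no linear formulation of size at most $(2-\varepsilon)^N$. Some orthogonal designs with $O(N^3)$ profiles require size $2^{N-O(N/\log N)}$.*

## 5. Regular Fractional Factorials

We call an orthogonal design *regular* if its profiles form a finite abelian group $G$ and each feature is a homomorphism from $G$ onto its group of at least two levels. This includes the classical two-level fractions and mixed fractions with two- and four-level features.

Two profiles agree on a set of features exactly when their difference lies in the intersection of the kernels of those features. We call such an intersection a *flat*, counting $G$ itself, and write $F$ for the number of flats. Sets of features with the same flat can share a state.

**Algorithm 1** (the recursion of Yee et al. with merged states).

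```
J(G) = 0
for each flat V, in decreasing order of size
    for each feature h that is not zero on V, and each order of its levels
        cost = sum of c(x,y) over pairs with x - y in V and h(x) above h(y)
        offer J(V) + cost as a candidate for J(V ∩ ker h); keep the least
return J({0})
```

An orthogonal design has fewer than $n$ features. If each has at most $s$ levels, Algorithm 1 has at most $s!\,nF$ transitions. It therefore uses at most $s!\,nF$ min gates and $O(s!\,n^3F)$ gates in all. Sending a unit of flow through the transitions gives a linear formulation of size at most $s!\,nF$.

### Dynamic Programs

One might expect that a design with special structure admits a much better recursion. No regular design does.

**Proposition 2.** *For every regular design with $n$ profiles and $F$ flats, every pure dynamic program has at least $(F-1)/(26n^3)$ min gates.*

Hence a family of regular designs with boundedly many levels has pure dynamic programs of polynomial size if and only if $F$ is polynomial in $n$.

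### Linear Programs

For linear formulations we obtain a fixed power of $F$.

**Proposition 3.** *There are absolute constants $\alpha,\kappa>0$ such that, for every regular two-level design with $n=2^r$ profiles and $F$ flats, every linear formulation has size at least $F^{\alpha}/(2r)^{\kappa r}$.*

The proof gives a small $\alpha$, which we have not optimized. For two natural kinds of design, the same method gives exponents of $1/2$ and $1-o(1)$.

**Proposition 4.** *(a) For the saturated regular two-level design, with $n=2^r$ and $N=n-1$, the smallest pure dynamic program has size $n^{(1/4)\log n+O(1)}$. Every linear formulation has size at least $n^{(1/8)\log n-O(1)}$.*

*(b) Draw $N$ aspects independently and uniformly from the linear functionals on $\mathbb F_2^r$, where $\log r=o(\log N)$ and $\log N=o(r)$. With probability tending to 1 they define a regular design for which every linear formulation has size at least $F^{1-o(1)}$.*

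## 6. Implications for Questionnaire Design

Designs are usually chosen for statistical efficiency. Our results show that the choice also governs the cost of exact lexicographic inference. Orthogonality alone gives no protection, since an orthogonal design of polynomial size can require essentially all $2^N$ states. For a regular design the relevant quantity is $F$, which can be computed before any data are collected.

The polytope $\mathrm{LEX}(D)$ is also the set of pairwise choice shares that a population of lexicographic respondents can produce. The bounds on linear formulations therefore limit any exact linear description of that population model.

## 7. Summary, Conclusions, and Future Research

For pure dynamic programs and exact linear formulations:

- the base 2 of the greedoid-based recursion is optimal, even on orthogonal designs;
- on each regular design with boundedly many levels, merging states is optimal among pure dynamic programs up to a polynomial in $n$;
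- on each regular two-level design, linear formulations need a fixed power of $F$, up to a factor $n^{O(\log\log n)}$.

### Future Directions

We do not know whether linear formulations always need size $F/n^{O(1)}$. The saturated design, where the constant in the exponent lies between $1/8$ and $1/4$, is a natural test. Propositions 2–4 do not cover rules that interleave the levels of different multi-level features. None of our bounds applies to branch-and-bound or to other methods that adapt their computation to the responses.

## Appendix: Proofs of the Formal Propositions

### Two General Lemmas

**Lemma 1.** *Let $Z$ be a linear image of the vertex set of a face of $\mathrm{LEX}(D)$, possibly the whole polytope, with $|Z|\ge2$. Let $Z^+\subseteq Z$. Suppose that for each $\delta\neq0$, at most $K$ vectors $z\in Z^+$ satisfy $z-\delta\in Z$. Then every pure dynamic program has at least $|Z^+|/(2K)$ min gates.*

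**Proof.** Multiply the weights by a large integer, divide the output by it, and take the limit. This shows that the circuit stays correct when its constants are set to zero. By scaling and continuity it is then correct for all real $c\ge0$.

Read each weight as the singleton containing its unit vector, each constant as $\{0\}$, min as union, and + as sumset. The output is a finite set $Y$ of integer vectors with $\min_{y\in Y}c\cdot y=\min_L c\cdot v_L$ for all $c\ge0$. By separation, $\mathrm{conv}(Y)$ and $\mathrm{LEX}(D)$ become equal after adding the nonnegative orthant. All $v_L$ have the same coordinate sum, so the elements of $Y$ with least coordinate sum have convex hull $\mathrm{LEX}(D)$. They are integer points of a 0/1 polytope, and so are exactly the $v_L$.

We can restrict the output to the minimizers of any linear function by deleting, at each union, an input whose minimum is strictly larger than the other's. Do this for the coordinate sum and then for the function that defines the face. Apply the linear map to the inputs. The resulting circuit builds $Z$ from singletons and has no more unions than the original had min gates.

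Let $S_g$ be the set built at gate $g$. For $z\in Z^+$, walk down from the output, maintaining
$$z=x+y,\qquad x\in S_g,\qquad S_g+y\subseteq Z,\qquad |S_g|\ge2.$$
At a sum, move to an input that is not a singleton and add the other summand of $x$ to $y$. At a union, choose an input that contains $x$. Stop if that input is a singleton, and otherwise move to it.

The walk stops at a wire entering a union $g$, and the wire determines $x$. Fix $x'\in S_g\setminus\{x\}$ for this wire. Then $z-(x-x')\in Z$, so at most $K$ vectors stop there. Each union has two wires. ∎

We use the following form of Yannakakis's (1991) theorem. Suppose a polytope has a formulation of size $t$. Take finitely many points of one of its faces, and finitely many affine functions that are nonnegative on that face. Then the matrix of their values is a sum of at most $t+1$ nonnegative rank-one matrices.

**Lemma 2.** *Let $\mathcal T\subseteq A_1\times\dots\times A_k$ be nonempty, with $k\ge1$ and each $A_i$ finite. For $x\in\mathcal T$ and $B=(B_1,\dots,B_k)$ with $B_i\subseteq A_i$, let*
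$$M(x,B)=\big(|\{i:x_i\notin B_i\}|-1\big)^2 .$$
*If $M$ is a sum of $\rho$ nonnegative rank-one matrices, then $\rho\ge|\mathcal T|/(2^kk^2)$.*

**Proof.** Write $M(x,B)=\sum_\pi u_\pi(x)w_\pi(B)$ and $a=\sum_i|A_i|$. Let $(X,B)$ be uniform on the $\Omega=|\mathcal T|2^{a-k}$ pairs with $X_i\in B_i$ for all $i$. On these pairs $M=1$, so we may draw $\Pi=\pi$ with conditional probability $u_\pi(X)w_\pi(B)$. With $H$ denoting entropy and $I$ mutual information,
$$\log\Omega\le\log\rho+H(X\mid B,\Pi)+H(B\mid X,\Pi)+I(X;B\mid\Pi).\tag{1}$$

Fix a value of $Y_i=(\Pi,X_{<i},B_{>i})$, and let $(x,B)$ and $(x',B')$ both be possible given this value. For $j<i$ we have $x_j=x'_j\in B'_j$. For $j>i$ we have $x_j\in B_j=B'_j$. Since $M(x,B')\ge u_\pi(x)w_\pi(B')>0$, it follows that $x_i\in B'_i$ as well.

Thus, if $X_i$ has $m$ possible values, every possible $B_i$ contains all of them. The two conditional entropies then sum to at most $\log m+|A_i|-m\le|A_i|-1$. Applying the chain rule forward for $X$ and backward for $B$ gives
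$$H(X\mid B,\Pi)+H(B\mid X,\Pi)\le\sum_i\big[H(X_i\mid Y_i)+H(B_i\mid Y_i)\big]\le a-k.\tag{2}$$

Let $p_\pi=\Pr(\Pi=\pi)$, and let $s_\pi$ be the sum of $u_\pi(x)w_\pi(B)$ over all entries of the matrix. Given $\pi$, the law of $(X,B)$ equals $u_\pi w_\pi/(\Omega p_\pi)$ on its support. Mutual information is at most the relative entropy to any product law. Comparing with $u_\pi w_\pi/s_\pi$ and using Jensen's inequality,
$$I(X;B\mid\Pi)\le\sum_\pi p_\pi\log\frac{s_\pi}{\Omega p_\pi}\le\log\frac{\sum_\pi s_\pi}{\Omega}\le\log(2^kk^2).\tag{3}$$
The last step uses $M\le k^2$. Substituting (2) and (3) in (1) proves the lemma. ∎

### Proof of Proposition 1

Call the aspects $h,1,\dots,N-1$, and divide the last $N-1$ into $k$ blocks of size at most $b$. The profiles are the pairs $(J,\beta)$, where $J$ is a subset of one block and $\beta\in\{0,1\}$ is the level of $h$. Consider the face on which $(\emptyset,1)$ is ranked above $(\emptyset,0)$. Let $y_i=1$ if aspect $i$ follows $h$ in the rule, and $y_i=0$ otherwise. Every $y\in\{0,1\}^{N-1}$ occurs on this face, and
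$$\tfrac12\big[\sigma_L((J,1),(J',0))+\sigma_L((J',1),(J,0))\big]=\prod_{i\in J\triangle J'}y_i .$$
Indeed, if an aspect of $J\triangle J'$ precedes $h$, the two terms cancel. Otherwise $h$ decides both comparisons. These monomials span all functions of $y$ that depend on at most two blocks, so every such function is linear on the face.

For (a), map each vertex of the face to the matrix $yy^{\mathsf T}$. A nonzero difference $yy^{\mathsf T}-y'y'^{\mathsf T}$ determines $y$ and $y'$. Its diagonal is $y-y'$, and a row $i$ with $y_i\ne y'_i$ equals $y$ or $-y'$, according to the sign of the diagonal entry. Lemma 1 applies with $K=1$ and $|Z^+|=2^{N-1}$.

For (b), regard $y$ as a $k$-tuple of blocks. Each function $M(\cdot,B)$ of Lemma 2 is nonnegative and is a sum of functions of at most two blocks. Yannakakis's theorem and Lemma 2, with $|\mathcal T|=2^{N-1}$, give the bound.

Both arguments apply to any design on the same aspects that contains these profiles. Choose $N$ distinct nonzero functionals on $\mathbb F_2^r$, where $N<2^r\le2N$. Their values form a subspace $\Gamma\subseteq\mathbb F_2^N$ with at most $2N$ elements, and each coset of $\Gamma$ is an orthogonal design. The union of the cosets that meet our design is orthogonal and has the stated size. ∎

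### Proof of Proposition 2

*The contrast.* Every flat other than $G$ can be written as $V\cap\ker h$, where $V$ is an intersection of kernels of features other than $h$, and $h(V)$ contains some $e\ne0$. There are fewer than $n$ pairs $(h,e)$, because orthogonality makes the nontrivial characters of the different features distinct characters of $G$. Fix a pair that serves at least $(F-1)/n$ flats.

Fix an order of the levels of $h$. Going around the cycle $0,e,2e,\dots$, we find a level $a$ ranked above $a+e$ and a level $a'$ ranked below $a'+e$. For any rule $L$ and each $d\in G$ with $h(d)=e$, define
$$z_L(d)=\tfrac12\Big[\operatorname*{avg}_{x:\,h(x)=a}\sigma_L(x,x+d)-\operatorname*{avg}_{x:\,h(x)=a'}\sigma_L(x,x+d)\Big].\tag{4}$$
This is linear in $v_L$.

Let $V$ be the flat of the features that precede $h$ in $L$. If $d\notin V$, a single earlier feature $l$ decides all pairs $(x,x+d)$. Then $\sigma_L(x,x+d)$ depends only on $l(x)$, and orthogonality gives $z_L(d)=0$. If $d\in V$, then $h$ decides all these pairs. Therefore
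$$z_L=\theta\,1_C,\qquad C=\{d\in V:h(d)=e\},\tag{5}$$
where $\theta\in\{-1,0,1\}$ depends only on how $L$ orders the levels of $h$. The set $C$ is empty or a coset of $V\cap\ker h$.

The fixed level order gives $\theta=1$, and its reverse gives $\theta=-1$. Hence the image $Z$ has at least two elements, and it contains a set $Z^+$ of at least $(F-1)/n$ indicators of distinct cosets.

*Counting coincidences.* We use one fact: a nonempty set $S\subseteq G$ lies in at most $n$ cosets of size at most $2|S|$. Indeed, each such coset is the smallest coset containing $S\cup\{g\}$ for some $g\in G$.

Fix $\delta\ne0$. If $1_C-\delta\in Z$, there are three cases.

1. $\delta=1_C$. There is at most one such $C$.

2. $\delta=1_C-1_{C'}$ for a coset $C'$. If $\delta$ takes the value 1, it does so on $C\setminus C'$, which is at least half of $C$. Otherwise $\delta=-1$ on $C'\setminus C$, which is at least half of $C'$. In either event there are at most $n$ choices.

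3. $\delta=1_C+1_{C'}$. Fix one such representation, $\delta=1_{C_1}+1_{C_2}$. In any representation let $C^*$ be a larger of the two cosets. Then $C^*\subseteq C_1\cup C_2$ and $|C_1|,|C_2|<2|C^*|$. So for some $i$, the coset $S=C^*\cap C_i$ is at least half of $C^*$ and has index at most 3 in $C_i$. A subgroup of index at most 3 is the kernel of a character, so each $C_i$ has at most $3n$ such subcosets. This leaves at most $6n^2$ choices of $C^*$, and at most $12n^2$ choices of $C$.

The total is at most $13n^2$, and Lemma 1 gives the result. ∎

### Clean Tuples

From now on $G=\mathbb F_2^r$. The aspects are distinct nonzero vectors that span the dual space, and flats correspond one-to-one to the subspaces spanned by aspects.

Let $A_1,\dots,A_k$ be disjoint sets of aspects with union $A$. Call $T\in A_1\times\dots\times A_k$ *clean* if its entries are linearly independent and the other elements of $A$ are nonzero and pairwise distinct modulo $\operatorname{span}T$.

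**Lemma 3.** *Suppose $k\ge1$ and $A$ does not span the dual space. If $\mathcal T$ is the set of clean tuples, every linear formulation has size at least $|\mathcal T|/(2^kk^2)-1$.*

**Proof.** For each aspect $l$, let $z^l$ be the contrast (4) with $h=l$, $e=a=1$ and $a'=0$. Put
$$y^l(\gamma)=\sum_{d:\,l(d)=1}(-1)^{\gamma(d)}z^l(d).$$
Call an aspect *active* in a rule if it is not in the span of its predecessors. By (5), $y^l(0)=0$ for an inactive aspect. For the $i$-th active aspect, $y^l(0)=\pm2^{r-i}$, with the plus sign when level 1 is preferred.

Choose an aspect $h\notin\operatorname{span}A$, and let $m$ be the rank of $A\cup\{h\}$. Consider the face that maximizes $\sum_{l\in A\cup\{h\}}y^l(0)$. Its vertices come from exactly those rules whose first $m$ active aspects lie in $A\cup\{h\}$ and have the plus sign. These $m$ aspects include $h$. So the span $U$ of the predecessors of $h$ lies in $\operatorname{span}A$.

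With $C$ as in (5), the sum $y^h(\gamma)$ equals $|C|$ on $U$, equals $-|C|$ on $h+U$, and vanishes elsewhere. For $\gamma\in\operatorname{span}A$ we therefore have $y^h(\gamma)=|C|\,1_U(\gamma)$.

Let $S\subseteq A$. Since $U$ is closed under addition, at each vertex of the face
$$y^h(0)-\sum_{a\in S}y^h(a)+2\sum_{\{a,a'\}\subseteq S}y^h(a+a')\ \ge\ |C|\,(|S\cap U|-1)^2\ \ge0,$$
where the second sum is over pairs of distinct elements.

For each clean $T$, the face contains a rule that begins with $T$ and then $h$. At this rule the first inequality is an equality, and $|C|=2^{r-k-1}$. Taking $S=\bigcup_i(A_i\setminus B_i)$ produces a positive multiple of the matrix of Lemma 2. Yannakakis's theorem completes the proof. ∎

**Lemma 4.** *Let $E$ be a set of nonzero vectors in $\mathbb F_2^r$ whose subsets span $F$ different subspaces. There are disjoint sets $A_1,\dots,A_k\subseteq E$, with $0\le k\le r$, that have at least $F^{1/4352}/(2r)^{O(r)}$ clean tuples.*

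**Proof.** We divide $E$ into scales of density, find at each scale a random tuple whose span rarely contains any given vector, and then sample the sets $A_i$.

*Step 1: scales.* Put $b_0=8\lceil\log(5r)\rceil$ and $b_j=16^jb_0$. Let $R_j$ be the largest $R$ such that $E$ contains $2^{b_j}$ disjoint independent sets of size $R$. For large $j$ we have $R_j=0$.

Remove independent sets of size $R_j+1$ from $E$ for as long as possible. Fewer than $2^{b_j}$ sets are removed. The remainder spans a subspace $X_j$ with
$$\dim X_j\le R_j,\qquad |E\setminus X_j|<r2^{b_j}.$$

Each of the $F$ subspaces has a basis in $E$. Classify each basis vector by the first $j$ for which it lies outside $X_j$. Class 0 has at most $r$ members. Class $j+1$ lies in $X_j$, so it has at most $R_j$ members. Counting the possibilities,
$$\log F\le r(\log r+b_0)+\sum_jR_j(\log r+b_{j+1})\le2rb_0+17\,\Sigma,\tag{6}$$
where $\Sigma=\sum_jb_jR_j$.

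If $R_{j+1}>R_j/8$, then $b_jR_j<\frac12b_{j+1}R_{j+1}$. Such scales contribute at most $\Sigma/2$. Among the other scales with $R_j>0$, keep those of the parity that contributes more. The kept scales contribute at least $\Sigma/4$. If there are none, (6) shows that $k=0$ suffices.

For each kept $j$, take $2^{b_j}$ disjoint independent sets of size $R_j$. At most $\sum_{i<j}r2^{b_i}\le2^{b_j-1}$ of them fail to lie in $\bigcap_{i<j}X_i$. Let the *pool* $P_j$ be the union of $2^{b_j-1}$ of the others, and put $W_j=X_{j+1}$. Then:

- $\dim W_j\le R_j/8$;
- $W_j$ contains $P_i$ for every kept $i>j$, since $i\ge j+2$;
- a subspace of dimension $d$ contains at most a fraction $d/R_j$ of $P_j$.

*Step 2: one scale.* Fix a kept scale and omit its subscript. Put $q=2^{b/2}$ and $m=\lceil R/8\rceil$. We construct distributions $\mu_1,\dots,\mu_m$ on $P$, each with point masses at most $1/q$, and a random tuple $T=(t_1,\dots,t_m)$ with three properties.

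(i) $T$ is linearly independent modulo $W$.

(ii) The law of $T$ is at most $2^m\prod_i\mu_i$ pointwise.

(iii) Let $Y\subseteq W$ be a random subspace, independent of $T$, that contains each nonzero vector with probability at most $\eta$. Then $Y+\operatorname{span}T$ contains each nonzero vector $\gamma$ with probability at most $\eta+4/q$.

Call $a\in P$ *light modulo* a subspace $X$ if $a\notin X$ and $|P\cap(a+X)|<q$.

Suppose first that at least half of $P$ is light modulo every $X\supseteq W$ of dimension at most $R/4$. Let each $\mu_i$ be uniform on $P$. Choose $t_i$ uniformly among the vectors that are light modulo $W+\operatorname{span}(t_1,\dots,t_{i-1})$, a space of dimension at most $R/4$. Properties (i) and (ii) follow.

For (iii), if $\gamma\in W$, then by (i) it lies in $Y+\operatorname{span}T$ only if it lies in $Y$. If $\gamma\notin W$, it can enter $W+\operatorname{span}T$ at step $i$ only if $t_i$ falls in one specified coset of the current space. This has probability at most $q/(|P|/2)=4/(Rq)$, and there are at most $R$ steps.

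Suppose instead that more than half of $P$ is not light modulo some such $X$. These vectors span more than $R/2$ dimensions, and hence more than $R/4$ dimensions modulo $X$. So there are $m$ cosets of $X$, linearly independent in the quotient, each containing at least $q$ vectors of $P$. Let $\mu_i$ be uniform on the vectors of $P$ in the $i$-th coset, and draw the $t_i$ independently from the $\mu_i$. Again (i) and (ii) hold.

For (iii), reduction modulo $X$ shows that at most one index set $I$, not depending on the draw, can satisfy $\gamma+\sum_{i\in I}t_i\in Y$. This sum is zero with probability at most $1/q$. Given any nonzero value of it, it lies in $Y$ with probability at most $\eta$.

*Step 3: all scales.* Draw the tuples $T_j$ independently. Since $W_j$ contains all higher pools, (i) shows that their entries are jointly linearly independent. So the total number $k$ of positions is at most $r$. For the same reason, the entries from scales below $j$ are independent modulo $Z_j$, the span of the pools at scales $j$ and above.

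Let $U$ be the span of all entries, and $U_j$ the span of those at scales $j$ and above. Applying (iii) from the highest scale downward,
$$\Pr(\gamma\in U_j)\le\sum_{i\ge j}4/q_i\le5/q_j\qquad(\gamma\ne0).\tag{7}$$

For each position at scale $j$, draw $2^{b_j/8}-1$ further samples independently from that position's distribution. Let $a$ be one such sample at scale $j$. Let $a'$ be either zero or a different further sample at a scale at most $j$. We bound $\Pr(a+a'\in U)$.

Condition on $a'$ and on the tuples below scale $j$. At most one vector $u$ in the span of those tuples satisfies $a'+u\in Z_j$. Since $a\in Z_j$ and $U_j\subseteq Z_j$, the event requires that this $u$ exist and that $a+a'+u\in U_j$. The sum is zero with probability at most $1/q_j$, and otherwise (7) applies. Hence $\Pr(a+a'\in U)\le6/q_j$.

There are at most $r^22^{b_j/4}$ such pairs for scale $j$. The probability that any of these events occurs is at most
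$$\sum_j6r^22^{-b_j/4}\le12r^22^{-b_0/4}<\tfrac12 .$$

*Step 4: counting.* Now draw all $2^{b_j/8}$ samples at every position independently from that position's distribution. Fix a selection of one sample per position. By (ii) and Step 3, with probability at least $2^{-r-1}$ the selected samples are independent and the others are nonzero and pairwise distinct modulo their span.

So in some outcome at least a fraction $2^{-r-1}$ of the selections have this property. In that outcome all samples are distinct. They form disjoint sets $A_i$, and the successful selections are distinct clean tuples. By (6), the logarithm of the number of selections is
$$\sum_{j\text{ kept}}\Big\lceil \frac{R_j}{8}\Big\rceil\frac{b_j}{8}\ \ge\ \frac{\Sigma}{256}\ \ge\ \frac{\log F-2rb_0}{4352}.$$
Since $b_0=O(\log 2r)$, the lemma follows. ∎

### Proof of Proposition 3

Every proper subspace spanned by aspects lies in a hyperplane of the dual space, and there are fewer than $n$ hyperplanes. Some hyperplane therefore contains at least $(F-1)/n$ of these subspaces. Apply Lemma 4 to the aspects in that hyperplane, and then apply Lemma 3. The factors $n$ and $2^kk^2$ are absorbed in $(2r)^{\kappa r}$. The case $k=0$ and the additive $-1$ are covered by the fact that every formulation has size at least 1. ∎

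### Proof of Proposition 4

(a) Here $F$ is the number of subspaces of $\mathbb F_2^r$, which is $2^{r^2/4+O(r)}$. The first claim follows from Algorithm 1 and Proposition 2.

For the second, assume $r\ge5$. Let $m=\lfloor(r-1)/4\rfloor$ and $k=2m$, and choose distinct $\lambda_1,\dots,\lambda_k\in\mathbb F_{2^m}$. Identify a proper subspace of the dual with $\mathbb F_2^k\times\mathbb F_{2^m}\times\mathbb F_{2^m}$, and let
$$A_i=\{(e_i,t,\lambda_it):t\in\mathbb F_{2^m}\},$$
where $e_i$ is the $i$-th unit vector.

Every tuple, with parameters $t_1,\dots,t_k$, is clean. The first $k$ coordinates show that its span contains no other element of any $A_i$, and no sum of two distinct elements of one $A_i$. For $i\ne j$, a sum of elements of $A_i$ and $A_j$ with parameters $t,t'$ lies in the span only if
$$t+t'=t_i+t_j\qquad\text{and}\qquad\lambda_it+\lambda_jt'=\lambda_it_i+\lambda_jt_j .$$
These equations force $t=t_i$ and $t'=t_j$. Lemma 3 applies with $|\mathcal T|=2^{2m^2}=2^{r^2/8-O(r)}$.

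(b) With probability tending to 1, the aspects are distinct, nonzero and spanning, and at least $N/3$ of them fall in a fixed hyperplane. Given which aspects fall there, those aspects are independent and uniform in the hyperplane. Put $k=r-1-\lceil3\log N\rceil$ and form $k$ groups of $\lfloor N/(3k)\rfloor$ of them.

A span of $k$ vectors occupies at most a fraction $N^{-3}$ of the hyperplane. By a union bound, a fixed selection fails to be clean with probability $O(1/N)$. By Markov's inequality, with probability tending to 1 at least half of the selections are clean. Lemma 3 then gives size at least $N^{(1-o(1))r}$. Since $F\le(N+1)^r$, this is at least $F^{1-o(1)}$. ∎
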